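# How Many Levels Can the Latent Block Model on Categorical Data Support?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Keribin, Brault, Celeux and Govaert studied the Latent Block Model (LBM) for categorical data with a fixed number $r$ of levels. This paper determines how large $r$ can be. We summarise the results for an $n\times n$ table with boundedly many classes of non-vanishing proportions. When the classes are only known to be separated in total variation, consistent selection and clustering are possible for every fixed separation if and only if $r=o(n^{5/2})$. When the parameters follow Dirichlet priors and $1\ll r\ll n^3$, exact recovery has a sharp threshold $cn^3/\log n$, where $c$ is an explicit function of the proportions and the prior. The global maximiser of the exact ICL criterion reaches this threshold, whereas BIC selects a single block for every table once $r\ge 1+n^2/\log_2 n$. The threshold extends to nearly flat block distributions with unknown level names. It is reached in polynomial time if the row classes, or the column classes, have separated marginal distributions. In an example with equal marginals, statistics of low degree fail as soon as $r\gg n^2$.

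**Key-words:** Latent Block Model, Large Alphabets, Lower Bounds, Exact Recovery, BIC Criterion, Integrated Completed Likelihood.

## 1 Introduction

Block clustering summarises a table by grouping its rows and its columns simultaneously. When the entries are words, product references or diagnostic codes, the number of possible levels can exceed the number of cells. The distribution of a block can then no longer be estimated, and it is natural to ask whether the blocks can still be found.

We study this question in the categorical LBM of Keribin et al. (2013). The table $\mathbf y=(y_{ij})$ has $n$ rows, $d$ columns and entries in $\{1,\dots,r\}$. The row labels $z_i\in\{1,\dots,g\}$ and the column labels $w_j\in\{1,\dots,m\}$ are independent, with laws $\boldsymbol\pi$ and $\boldsymbol\rho$. Given the labels, the entries are independent and $P(y_{ij}=h)=\alpha^h_{z_iw_j}$.

Keribin et al. prove identifiability under conditions $C_1$ and $C_2$, which require the marginal distributions
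$$\tau_k=\sum_\ell\rho_\ell\alpha_{k\ell},\qquad \sigma_\ell=\sum_k\pi_k\alpha_{k\ell}$$
to distinguish the classes. They compute the integrated completed likelihood (ICL) exactly under Dirichlet priors and derive a BIC criterion from it. They conjecture that the two criteria behave alike on large tables, $r$ being fixed.

Later asymptotic work on block models relies on known or estimable block distributions (Mariadassou and Matias, 2015; Abbe and Sandon, 2015; Yun and Proutière, 2016; Brault et al., 2020; Xu et al., 2020). The closest results for large alphabets concern one-sided problems, comparable to the case $m=1$.

- The row-by-level counts then resemble an unbalanced bipartite stochastic block model. For two classes, Florescu and Perkins (2016) located its weak recovery threshold. Ndaoud et al. (2022) obtained exact recovery under a condition corresponding to $r\le cnd^2/\log n$, with an unspecified constant, and showed that an oracle procedure fails at this order.
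- Testing whether $n$ distributions on a large alphabet coincide takes of order $r^{2/3}n^{1/3}$ observations (Levi et al., 2013; Diakonikolas and Kane, 2016). Kumar et al. (2025) use testing methods to divide distributions into two clusters.

In the LBM both partitions and their sizes are hidden, and pooling the entries of a row can erase all information on its class.

Our purpose is to find the limits of this two-sided problem. Section 2 gives the limit for arbitrary separated distributions. Section 3 gives a sharp threshold for nearly flat distributions, and shows that $C_1$ and $C_2$ have a computational role. Section 4 proves that, under its own prior, the exact ICL criterion is optimal down to the constant, while BIC loses a factor of order at least $\min(n,d)$. A discussion follows, and the longer proofs are in the appendices.

**Notation.** Throughout, $n,d\to\infty$ with $\log d\asymp\log n$, and $r$ and $\boldsymbol\alpha$ may vary. We write
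$$N=\max(n,d),\qquad M=(nd)^2/r,\qquad q=nd/r .$$
A cell $u=(i,j)$ belongs to the block $B(u)=(z_i,w_j)$. A block $B=(k,\ell)$ is identified with its set of cells, and $p_B=\pi_k\rho_\ell$. "Whp" means with probability tending to one, and $c,C$ denote positive constants.

A *procedure* is a possibly randomised rule returning a row partition and a column partition. It is *consistent* if whp they have $g$ and $m$ classes and, after relabelling, the fractions of misclassified rows and columns tend to zero in probability. It is *exact* on a table if it returns the true partitions.

## 2 Separated models and the distribution-free limit

Let $\Theta(\delta)$ be the set of parameters, of any order $(g,m)$, whose proportions are at least $\delta$ and which satisfy
$$\max_\ell\|\alpha_{k\ell}-\alpha_{k'\ell}\|_1\ge\delta\quad(k\ne k'),\qquad \max_k\|\alpha_{k\ell}-\alpha_{k\ell'}\|_1\ge\delta\quad(\ell\ne\ell').$$
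No condition is placed on the marginals. Define
$$r_1=(nd)^{3/2}/\sqrt N .$$

**Theorem 1 (Distribution-free limit).**

1. *If $r=o(r_1)$, Algorithm 1 below is consistent along every sequence in $\Theta(\delta)$, for every fixed $\delta>0$.*
2. *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Fix $\delta\in(0,1/4]$, let $r\ge C_\varepsilon\delta r_1$, and let $n$ be large. Every procedure selects a wrong order with probability at least $1/2-\varepsilon$ at some parameter in $\Theta(\delta)$. Even when given the order, it misclassifies an expected fraction at least $1/2-\varepsilon$ of the rows or of the columns at some such parameter.*

*Proof.* See Appendix B.

Thus consistency for every fixed separation is possible exactly when $r=o(r_1)$. The lower bound uses only one or two blocks. It shows that restricting the testing problem of Levi et al. (2013) to two classes does not change its exponent.

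The algorithm counts *collisions*, that is, pairs of cells carrying the same symbol, as in Paninski (2008). Suppose that some cells are retained and carry symbols. Put $Y(u,v)=1$ if $u\ne v$ are retained and collide, and $Y(u,v)=0$ otherwise. A *rectangle* is the product of a set of rows and a set of columns. For a function $F$ on pairs of cells, let
$$\|F\|_\square=\max_{U,U'\text{ rectangles}}\Big|\sum_{u\in U,\,v\in U'}F(u,v)\Big| .$$
Call a pair of partitions feasible if $\|Y-Q'\|_\square\le\phi$ for some $Q'$ that is constant on each product of two of its blocks. The *collision fit with tolerance $\phi$* returns a feasible pair with the fewest classes in total.

**Algorithm 1**

1. Retain each cell independently with probability $1/2$. Let $A_h$ be the number of discarded cells of level $h$.
2. Split level $h$ into $1+A_h$ symbols, and give each retained cell of level $h$ one of them uniformly at random.
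3. Return the collision fit whose tolerance is the geometric mean of $\sqrt{ndN}$ and $(nd)^2/(r+nd)$.

Step 2 is the splitting device of Diakonikolas and Kane (2016). Step 3 is an exhaustive search.

## 3 Estimation of the partitions

### 3.1 A sharp threshold

In the worst case of Theorem 1, frequent uninformative levels hide rare informative ones. Typical Dirichlet draws have no such frequent levels, and satisfy the following flatness assumption.

**(F)** The order and the positive proportions are fixed, $\max_{B,h}\alpha_B^h\le K/r$ with $K=n^{o(1)}$, and
$$r\langle\alpha_B,\alpha_{B'}\rangle\to\Omega_{B,B'}\in(0,\infty).$$
Moreover, the constants $I$ and $J$ below are positive.

For a row class $k$, define the vector $\mu_k(\ell,B')=\rho_\ell\,p_{B'}\,\Omega_{(k,\ell),B'}$. The Chernoff–Hellinger divergence of Abbe and Sandon (2015) is
$$\mathrm{CH}(\mu,\mu')=\max_{0\le t\le1}\sum\big(t\mu+(1-t)\mu'-\mu^t\mu'^{\,1-t}\big),$$
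the sum being over coordinates. Let $I=\min_{k\ne k'}\mathrm{CH}(\mu_k,\mu_{k'})$, with $I=\infty$ if $g=1$. Define $J$ in the same way for the columns, and put
$$r_2=(nd)^2\min\Big(\frac{I}{n\log n},\frac{J}{d\log d}\Big). \tag{1}$$
Since $\Omega$ is positive semidefinite, $I>0$ just means that any two row classes satisfy $\lim r\|\alpha_{k\ell}-\alpha_{k'\ell}\|_2^2>0$ for some $\ell$.

The large-alphabet versions of $C_1$ and $C_2$ are:

- $C_1^*$: $\lim r\|\tau_k-\tau_{k'}\|_2^2>0$ for all $k\ne k'$.
- $C_2^*$: $\lim r\|\sigma_\ell-\sigma_{\ell'}\|_2^2>0$ for all $\ell\ne\ell'$.

A procedure is *symmetric* if renaming the levels does not change the law of its output.

**Theorem 2 (Exact recovery).** *Assume (F) and fix $\varepsilon\in(0,1)$.*

1. *If $r\ge(1+\varepsilon)r_2$, every symmetric procedure is exact with probability tending to zero.*
2. *If $M/N\to\infty$, Algorithm 2 below is consistent. If in addition $r\le(1-\varepsilon)r_2$, it is exact whp.*
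3. *Under $C_1^*$, the conclusions of part 2 hold for a polynomial-time variant of Algorithm 2. Under $C_2^*$, they hold for its transpose.*

*Proof.* See Appendix C.

Two comments are in order.

(i) Symmetry is no restriction in the minimax sense. Any procedure becomes symmetric after a random renaming of the levels, so it fails for some renaming of $\boldsymbol\alpha$.

(ii) If $g,m\ge2$, the inequality $r\le r_2$ already implies $M/N\to\infty$.

**Algorithm 2**

1. Split every level uniformly at random into $\lceil M/(N\log^2N)\rceil$ levels, and update $r$ and $M$.
2. Form a pilot sample by retaining each cell independently with probability $\eta=(N/M)^{1/8}$. Compute its collision fit with tolerance $\eta^3M$.
3. Estimate the proportions by the fitted class frequencies. Estimate $\Omega_{B,B'}$ by $r/\eta^2$ times the average of $Y$ over the corresponding pair of fitted blocks. This gives estimates $\hat\mu_k$.
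4. Let $X_i(\ell,B')$ count the colliding pairs $(u,v)$ of non-pilot cells such that $u$ is in row $i$ and in fitted column class $\ell$, while $v$ is outside row $i$ and in fitted block $B'$. Assign row $i$ to the class $k$ maximising
$$\sum\big(X_i\log\hat\mu_k-(M/n)\hat\mu_k\big).$$
Treat the columns in the same way, also starting from the pilot fit.

The algorithm uses neither the order nor any parameter of the model.

### 3.2 An example without the marginal conditions

Let $r$ be even, and write the levels as $(h,\xi)$ with $h\le r/2$ and $\xi=\pm1$. Let the labels $z_i,w_j$ and the unknown coefficients $s_h$ be independent fair signs. For fixed $\kappa\in(0,1)$, put
$$\alpha_{zw}^{(h,\xi)}=(1+\kappa\,\xi\,s_h\,z\,w)/r .$$
Denote the law of the table by $P_1$, and the one-block law with uniform entries by $P_0$.

All marginals are uniform, so $C_1^*$ and $C_2^*$ fail. However, (F) holds with $\Omega_{zw,z'w'}=1+\kappa^2zwz'w'$ and $I=J=1-\sqrt{1-\kappa^4}$. For $n=d$, Theorem 2 therefore distinguishes $P_1$ from $P_0$ whenever $r=o(n^3)$.

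Say that a statistic has *degree at most $D$* if it is a sum of arbitrary functions of at most $D$ cells each.

**Theorem 3 (Low-degree limit).**

1. *If $f$ has degree at most $r/(2nd)$, then*
$$(E_1f-E_0f)^2\le\frac{8nd}{r}\operatorname{Var}_0f .$$
2. *If $r=o(nd)$, a statistic of degree four distinguishes $P_1$ from $P_0$ whp.*

*Proof.* See Appendix D.

For $n=d$ and $r\asymp n^{2+\gamma}$ with $0<\gamma<1$, the blocks can thus be recovered exactly. Yet no statistic of degree $cn^\gamma$ shifts by a non-vanishing fraction of its null standard deviation. Such bounds are the customary evidence of computational hardness (Kunisky et al., 2019), although they do not cover all polynomial-time algorithms. The parity structure of the example is related to that of tensor completion (Barak and Moitra, 2016).

## 4 Model selection

### 4.1 The exact ICL criterion

Keribin et al. (2013) use the independent Dirichlet priors $\boldsymbol\pi,\boldsymbol\rho\sim\mathcal D(a,\dots,a)$ and $\alpha_B\sim\mathcal D(b,\dots,b)$, with fixed $a,b>0$. If $N_B^h$ counts level $h$ in a candidate block $B$, their criterion $\log p(\mathbf y,\mathbf z,\mathbf w\mid g,m)$ equals
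$$\mathrm{ICL}=\log p(\mathbf z)+\log p(\mathbf w)+\sum_B\Big[\sum_h\sum_{t=0}^{N_B^h-1}\log(b+t)-\sum_{t=0}^{|B|-1}\log(rb+t)\Big]. \tag{2}$$
We consider its global maximiser over all labels and all orders $g,m\le G$, with $G$ fixed. This is the target of the greedy search of Wyse et al. (2017).

Under these priors $\Omega_{B,B'}=1+\mathbf 1_{B=B'}/b$. With $\psi(t)=1+t/b-(1+1/b)^t$, this gives
$$I=\Big(\sum_\ell\rho_\ell^2\Big)\min_{k\ne k'}\max_{0\le t\le1}\big[\pi_k\psi(t)+\pi_{k'}\psi(1-t)\big], \tag{3}$$
and symmetrically for $J$. The threshold (1) is now random, through $(\boldsymbol\pi,\boldsymbol\rho)$.

**Theorem 4 (Optimality of the exact ICL).** *Let the true order satisfy $g,m\le G$, and draw the parameters from the priors above. Assume that $r\to\infty$ and $M/N\to\infty$, and fix $\varepsilon\in(0,1)$. Then*
$$P\big(r\le(1-\varepsilon)r_2\text{ and the ICL maximiser has a wrong order or is not exact}\big)\to0,$$
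*while, for every procedure,*
$$P\big(r\ge(1+\varepsilon)r_2\text{ and the procedure is exact}\big)\to0 .$$

*Proof.* See Appendix E.

For instance, with $n=d$, equal proportions and $gm>1$, formulae (1) and (3) give
$$r_2=\frac{(\sqrt{1+1/b}-1)^2}{gm}\,\frac{n^3}{\log n}.$$

The agreement between the prior and the data cannot be dropped from Theorem 4.

**Proposition 1.** *Assume (F), $q\le n^{-c}$ and $M/N\to\infty$. If every entry of $\Omega$ exceeds $\gamma_b=1/(b\log(1+1/b))$, the ICL maximiser puts all but $o_P(nd)$ cells in one block.*

*Proof.* See Appendix E.

For $b=1$ we have $\gamma_b\approx1.44$. Declaring twice as many levels as can occur doubles $\Omega$. In the range of Proposition 1, this makes ICL fail on Dirichlet data, whereas Algorithm 2 remains consistent.

### 4.2 The penalised criterion

The BIC of Keribin et al. (2013) is the maximised loglikelihood minus
$$\tfrac12gm(r-1)\log(nd)+\tfrac12(g-1)\log n+\tfrac12(m-1)\log d .$$

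**Proposition 2.** *If $n,d\ge2$ and $r-1\ge2nd/\log_2(nd)$, BIC selects $(1,1)$ for every table. The same holds when the loglikelihood is replaced by the variational free energy or by the completed loglikelihood.*

*Proof.* The likelihood is at most the maximum of the conditional likelihood over labels and $\boldsymbol\alpha$. The gain in loglikelihood over $(1,1)$ is therefore at most $nd$ times an empirical mutual information between block and level. This is at most $nd\log(gm)\le nd(gm-1)\log2$, which is less than the extra penalty. The two replacements are bounded by the loglikelihood and equal it at $(1,1)$. ∎

## 5 Discussion

For square tables, the limits obtained are as follows.

| Task or method | Setting | Limit on $r$ |
|---|---|---|
| BIC | any table | at most $1+n^2/\log_2n$ |
| Low-degree detection | example of Section 3.2 | $n^2$ |
| Consistent selection and clustering | all separated models | $n^{5/2}$ |
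| Exact recovery | (F), unknown level names | $\min(I,J)\,n^3/\log n$ |
| Exact recovery by ICL | Dirichlet priors | $\min(I,J)\,n^3/\log n$ |

The exact expression of ICL is thus much more than a finite-sample refinement of BIC. Under its own prior, it finds every label when the levels far outnumber the observations, and no other criterion can improve its threshold.

Our results do not say whether Gibbs sampling or greedy search finds the ICL maximiser in this range. They also leave open the threshold for exact recovery over $\Theta(\delta)$.

# Appendices

In the arguments that condition on the labels, we fix labels whose class frequencies differ from the proportions by $o(1)$. This holds whp.

## A Two lemmas on collisions

Fix the labels and retain each cell independently with probability $\eta$. Let $\mathcal F$ be a $\sigma$-field determining the retained set $R$. Suppose that, given $\mathcal F$, the retained cells carry independent symbols with $\mathcal F$-measurable laws $\beta_{B(u)}$. Put
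$$\lambda_h=nd\max_B\beta_B^h,\qquad Q(u,v)=\eta^2\langle\beta_{B(u)},\beta_{B(v)}\rangle .$$

**Lemma 1.** *Let $V\le nd$ and the integer $L\ge1$ be deterministic. Suppose that $\sum_h(\lambda_h^2+\lambda_h^4)=O_P(V)$, and that whp $\sum_h\lambda_h^{L+1}/(L+1)!\le(nd)^{-2}$. Then*
$$\|Y-Q\|_\square=O_P(\sqrt{VN}+L^2N).$$

*Proof.* Condition on $\mathcal F$ and fix rectangles $U,U'$. Let $X_h$ count the ordered colliding pairs in $U\times U'$ with symbol $h$. The multiplicity of $h$ has $p$-th factorial moment at most $\lambda_h^p$, so
$$EX_h^2\le\lambda_h^4+4\lambda_h^3+2\lambda_h^2\le4(\lambda_h^2+\lambda_h^4).$$
For the same reason, all multiplicities are at most $L$ outside an event of probability at most $(nd)^{-2}$. Off this event, $X_h=\min(X_h,L^2)$ for all symbols and all rectangles. Since $\sum_hX_h\le(nd)^2$, truncation changes the mean of the sum by at most one.

The cell–symbol indicators are negatively associated, and so are increasing functions of disjoint groups of them (Dubhashi and Ranjan, 1998). The moment generating function of $\sum_h\min(X_h,L^2)$ is thus at most the product of those of its terms, and Bernstein's inequality applies. A union bound over at most $16^N$ pairs of rectangles gives deviations $O_P(\sqrt{VN}+L^2N)$ from the conditional means.

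Every $\langle\beta_B,\beta_{B'}\rangle$ is $O_P(V/(nd)^2)$. Up to a diagonal term $O_P(1)$, the conditional mean is
$$\sum_{B,B'}|U\cap B\cap R|\,|U'\cap B'\cap R|\,\langle\beta_B,\beta_{B'}\rangle .$$
By Hoeffding's inequality, whp $|U\cap B\cap R|=\eta|U\cap B|+O(\sqrt{ndN})$ for all $U$ and $B$. Substituting this costs $O_P(V\sqrt{N/(nd)})=O_P(\sqrt{VN})$. ∎

**Lemma 2.** *Suppose that the class frequencies are bounded below. Suppose also that any two row classes satisfy*
$$\eta^2(nd)^2\max_\ell\|\beta_{k\ell}-\beta_{k'\ell}\|_2^2\ge\Delta,$$
*and likewise for columns. If $\phi=o(\Delta)$ and whp $\|Y-Q\|_\square\le\phi$, the collision fit with tolerance $\phi$ is consistent.*

*Proof.* Whp the true partitions are feasible. The fit then has $\hat g+\hat m\le g+m$ classes, and $\|Q-Q'\|_\square\le2\phi$.

Put $\zeta=(\phi/\Delta)^{1/5}\to0$. Call the intersection of a true class and a fitted class *large* if it contains a fraction at least $\zeta$ of the rows (or columns). Every true class has a large intersection. On a pair of rectangles made of large intersections, $Q$ and $Q'$ are constant. They therefore differ there by at most $2\phi/(\zeta^4(nd)^2)=2\zeta\Delta/(nd)^2$.

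Suppose that a fitted row class has large intersections with true classes $k\ne k'$. Then, for all $\ell$ and $B'$,
$$\eta^2(nd)^2\,|\langle\beta_{k\ell}-\beta_{k'\ell},\beta_{B'}\rangle|\le4\zeta\Delta .$$
Taking $B'=(k,\ell)$ and $B'=(k',\ell)$ gives $\Delta\le8\zeta\Delta$, a contradiction. The same applies to columns.

Hence $\hat g\ge g$ and $\hat m\ge m$, so both are equalities and the large intersections match the classes bijectively. The other intersections contain fractions at most $g^2\zeta$ of the rows and $m^2\zeta$ of the columns. ∎

## B Proof of Theorem 1

**Part 1.** Let $\mathcal F$ be generated by the retained set and the levels of the discarded cells. Splitting preserves $\ell_1$ distances and creates at most $r+nd$ symbols. By the Cauchy–Schwarz inequality, we may take
$$\Delta=\delta^2(nd)^2/(4(r+nd)).$$

Let $\nu_h=nd\max_B\alpha_B^h$, so that $\sum_h\nu_h\le gm\,nd$. The count $A_h$ is a sum of independent Bernoulli variables with mean at least $c\nu_h$, where $c=\delta^2/8$. Hence $P(A_h\le c\nu_h/2)\le e^{-c\nu_h/8}$. Each symbol coming from $h$ has $\lambda=\nu_h/(1+A_h)$. For every fixed $p\ge1$, it follows that
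$$E\sum_{\text{symbols}}\lambda^p\le\sum_h\nu_h\Big[(2/c)^{p-1}+\nu_h^{p-1}e^{-c\nu_h/8}\Big]=O(nd).$$

Take $V=nd$ and $L=\lceil\min(n,d)^{1/8}\rceil$. With $p$ large, the last bound shows that whp $\max\lambda\le L/10$. Then
$$\sum\lambda^{L+1}/(L+1)!\le gm\,nd\,(e/10)^L\le(nd)^{-2}.$$
Lemma 1 gives $\|Y-Q\|_\square=O_P(\sqrt{ndN})$. The ratio of $\sqrt{ndN}$ to $(nd)^2/(r+nd)$ is $(r+nd)/r_1\to0$, so Lemma 2 applies.

**Part 2.** We hide light levels behind heavy ones, as in Batu et al. (2013) and Levi et al. (2013). By transposition assume $n\ge d$. Put $\kappa=2\delta$ and note that $q\to0$.

Take $m=1$ and fair labels $z_i=\pm1$. Independently for each level $h$, choose weights as follows. With probability $q$ the level is *heavy*, and $v_z^h=1$. Otherwise it is *light*, and $v_z^h=q(1+\kappa s_hz)$ for a fair sign $s_h$. Let $\alpha_z$ be proportional to $v_z$.

By Chebyshev's inequality $\sum_hv_z^h=(2+o_P(1))nd$, and so $\|\alpha_+-\alpha_-\|_1\to\kappa$ in probability. The parameter thus lies in $\Theta(\delta)$ whp. The null model, of order $(1,1)$, is the same construction with $\kappa=0$.

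Consider the experiment in which row $i$ receives independent $\mathrm{Poisson}(v^h_{z_i}/n)$ numbers of copies of the levels $h$. Whp every row receives at least $d$ symbols, and keeping $d$ of them in random order simulates the table. It suffices to prove the bounds in this experiment.

Given $\mathbf z$, the data of the $r$ levels are independent with a common law $P_{\mathbf z}$, or $P_\emptyset$ under the null. Describe a level by its total count $t$ and the randomly ordered list $i_1,\dots,i_t$ of its rows. Under $P_\emptyset$ the list is uniform, and $t$ has probability $H_t+L_t$, where
$$H_t=qe^{-1}/t!,\qquad L_t=(1-q)e^{-q}q^t/t! .$$
Under $P_{\mathbf z}$, the term $L_t$ is multiplied by
$$R_{\mathbf z}=E_s\Big[e^{-s\kappa q\bar z}\prod_{p\le t}(1+s\kappa z_{i_p})\Big],\qquad \bar z=\frac1n\sum_iz_i .$$
Consequently
$$\chi(\mathbf z,\mathbf z'):=\int\Big(\frac{dP_{\mathbf z}}{dP_\emptyset}-1\Big)\Big(\frac{dP_{\mathbf z'}}{dP_\emptyset}-1\Big)dP_\emptyset=\sum_t\frac{L_t^2}{H_t+L_t}F_t,$$
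where $F_t$ is the average of $(R_{\mathbf z}-1)(R_{\mathbf z'}-1)$ over lists of length $t$. Put $\omega=n^{-1}\sum_iz_iz_i'$ and $W=\bar z^2+\bar z'^2+\omega^2$.

For $t\le1$ we have $|R_{\mathbf z}-1|\le C\kappa q^{2-t}|\bar z|$, and the coefficient of $F_t$ is at most $q^t$. These terms contribute at most $C\kappa^2q^3W$ in absolute value.

For $t\ge2$ the coefficient is at most $L_t^2/H_t\le eq^{2t-1}/t!$. Moreover $F_t=E_{s,s'}f_t(s\kappa\bar z,s'\kappa\bar z',ss'\kappa^2\omega)$, where
$$f_t(x,x',y)=e^{-q(x+x')}(1+x+x'+y)^t-e^{-qx}(1+x)^t-e^{-qx'}(1+x')^t+1 .$$
This function vanishes at the origin, and its linear terms average to zero over the signs. Its second derivatives are bounded by $C^t$ on $[-1,1]^3$. Hence $|F_t|\le C^t\kappa^2W$.

Summing over $t$ and using $rq^3=nr_1^2/r^2$ yields
$$r|\chi(\mathbf z,\mathbf z')|\le\gamma nW,\qquad\gamma=C\kappa^2r_1^2/r^2. \tag{4}$$
Choosing $C_\varepsilon$ large makes $\gamma$ as small as desired.

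A mean of $n$ fair signs satisfies $Ee^{cn\bar z^2}\le(1-2c)^{-1/2}$ for $c<1/2$. By (4) and Hölder's inequality, the $\chi^2$ divergence between the alternative and the null is
$$E(1+\chi(\mathbf z,\mathbf z'))^r-1\le(1-6\gamma)^{-1/2}-1,$$
where $\mathbf z,\mathbf z'$ are independent. This proves the claim on the order.

Finally, the mutual information between $\mathbf z$ and the data is at most $E\,r\chi(\mathbf z,\mathbf z)\le3\gamma n$. For an estimator $\hat{\mathbf z}$, put $\hat\omega=n^{-1}\sum_i\hat z_iz_i$. The Donsker–Varadhan inequality gives
$$\tfrac n4E\hat\omega^2\le3\gamma n+\tfrac12\log2 .$$
The misclassified fraction is $(1-|\hat\omega|)/2$, which proves the second claim. ∎

## C Proof of Theorem 2

**Lemma 3.** *Assume (F) and $q\le n^{-c}$. Fix the labels and disjoint sets $W_B$, each differing from block $B$ by $o(nd)$ cells. There is a constant $L$ such that whp, within $\bigcup_BW_B$:*

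1. *$\sum_{v\in W_{B'}}\alpha_B^{y_v}=q(p_{B'}\Omega_{B,B'}+o(1))$ for all $B,B'$;*
2. *the cells involved in a collision contribute $o(q)$ to these sums;*
3. *no level occurs more than $L$ times.*

*Proof.* The sum in part 1 has the stated mean, and its variance is at most $ndK^2/r^2=o(q^2)$. The expected number of colliding cells is $O(M)$, each contributes at most $K/r$, and $MK/r=Kq^2=o(q)$. Part 3 fails with probability at most $nd(Kq)^L$. ∎

### Part 1: the lower bound

Passing to a subsequence and transposing if necessary, we may assume that
$$T:=M/n\le\frac{\log n}{(1+\varepsilon)I}.$$
Then $q=T/d\le n^{-c}$. Let $k,k'$ and $t\in(0,1)$ attain $I$, and put $\bar\mu=\mu_k^t\mu_{k'}^{1-t}$. The first-order condition in $t$ gives
$$\sum\Big(\bar\mu\log\frac{\bar\mu}{\mu}-\bar\mu+\mu\Big)=I\qquad\text{for both }\mu=\mu_k\text{ and }\mu=\mu_{k'}. \tag{5}$$
Following Abbe and Sandon (2015), we look for rows with the ambiguous profile $x=\lfloor T\bar\mu\rfloor$.

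*Ambiguous rows are numerous.* Let $S$ consist of the first $\lfloor n/(K\log^2n)\rfloor$ rows. Whp it contains $n^{1-o(1)}$ rows of each class. Condition on the labels and on the entries outside $S$. Let $H$ be the set of levels seen outside $S$. Let $H_{B'}$ be the set of those seen there exactly once, in block $B'$. By Lemma 3, whp
$$\alpha_B(H_{B'})=q(p_{B'}\Omega_{B,B'}+o(1)),\qquad\alpha_B\Big(H\setminus\bigcup_{B'}H_{B'}\Big)=o(q).$$

Call a row of $S$ *ambiguous* if, for each $(\ell,B')$, exactly $x(\ell,B')$ of its cells in column class $\ell$ have a level in $H_{B'}$, and all its remaining cells have levels outside $H$. Since $x=O(\log n)=o(d)$, the multinomial formula shows that a row of class $k$ is ambiguous with probability
$$n^{o(1)}\prod_{\ell,B'}e^{-T\mu_k}\frac{(T\mu_k)^x}{x!}.$$
Coordinatewise, $(T\mu_k)^x/x!\ge(e\mu_k/\bar\mu)^x/(e(x+1))$. By (5), the probability is therefore at least
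$$e^{-TI}n^{-o(1)}\ge n^{-1/(1+\varepsilon)-o(1)}.$$
The same holds for $k'$. The rows of $S$ are conditionally independent, so the numbers of ambiguous rows in these two classes are binomial with diverging means.

*Most of them are clean.* Call a row of $S$ *clean* if none of its cells collides with another cell of $S$. Given an ambiguous row, a collision with another row of $S$ has probability at most
$$|S|d^2K/r=|S|KT/n=o(1).$$
For collisions within the row, condition further on the set, $H_{B'}$ or the complement of $H$, in which each entry falls. The entries stay independent, with point masses $O(K/(nd))$ in the first case and $O(K/r)$ in the second. Such a collision thus has probability $O(K\log^2n/(nd)+Kd^2/r)=o(1)$.

By Markov's inequality, the numbers of clean ambiguous rows in classes $k$ and $k'$ both diverge in probability.

*Their labels cannot be told apart.* A symmetric procedure uses only the partition $\mathcal P$ of the cells into groups of equal level. Define the type of a group as the multiset of the blocks of its cells. The probability $P(\mathcal P\mid\mathbf z,\mathbf w)$ is a sum over injective assignments of levels to groups. It therefore depends only on the multiset of types.

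Each cell of a clean ambiguous row either forms a group by itself or is paired with one cell outside $S$. The numbers of such groups in each column class, and the blocks of the partners, are determined by $x$. Exchanging the labels of two clean ambiguous rows thus preserves the multiset of types. It also preserves $P(\mathbf z)$.

Hence, for every fixed $A$, whp at least $A$ labellings have the same posterior probability given $\mathcal P$ as the true one. That probability is then at most $1/A$. An output corresponds to at most $g!\,m!$ labellings, so it is exact with probability at most $g!\,m!/A+o(1)$. Let $A\to\infty$.

### Part 2: the upper bound

Step 1 preserves (F), with the same $\Omega$. If it changes the table, the new $M$ is at least $N\log^2N/2$, so it also preserves the hypotheses on $r$. We may thus assume $M\le N\log^2N$, and hence $q\le n^{-c}$.

Apply Lemma 1 with $\beta=\alpha$, $V=M$ and $L$ a large constant. This is allowed because $\lambda_h\le Kq$, $\sum\lambda_h\le gm\,nd$ and $\sum\lambda_h^2=O(M)$. It gives
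$$\|Y-Q\|_\square=O_P(\sqrt{MN})=O_P(\eta^4M). \tag{6}$$
Lemma 2 applies with $\Delta=c\eta^2M$, so the pilot fit is consistent. Together with (6), this gives $\hat\mu_k\to\mu_k$ in probability after relabelling. Also, whp the pilot contains a fraction at most $2\eta$ of every row and column.

Condition on the labels and on such a pilot. Apply Lemma 3 with $W_B$ the set of non-pilot cells of fitted block $B$. Deleting a row changes the sums in that lemma by at most $dK/r=o(q)$. So whp its conclusions hold simultaneously for all the tables obtained by deleting one row.

Fix a row $i$ of class $k$, and condition on entries outside it for which these conclusions hold. Let $n_{B'}^h$ count level $h$ in $W_{B'}$ outside row $i$. For a non-pilot cell $u$ of row $i$, uniformly over bounded $\vartheta$,
$$E\exp\Big(\sum_{B'}\vartheta_{B'}n_{B'}^{y_u}\Big)=1+q\sum_{B'}p_{B'}\Omega_{B(u),B'}(e^{\vartheta_{B'}}-1)+o(q).$$
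Indeed, the levels seen once give the main term. The levels seen repeatedly have mass $o(q)$ and bounded multiplicity.

These cells are independent, and all but $o(d)$ of them have the correct fitted column class. With $T=dq=M/n$, we obtain
$$E\exp\Big(\sum\vartheta X_i\Big)\le\exp\Big(T\sum\mu_k(e^\vartheta-1)+o(T)\Big).$$
Choosing $k'$ over $k$ requires $\sum X_i\log(\hat\mu_{k'}/\hat\mu_k)\ge T\sum(\hat\mu_{k'}-\hat\mu_k)$. Apply Markov's inequality with $\vartheta=t\log(\hat\mu_{k'}/\hat\mu_k)$ and the optimal $t$. This bounds the probability of that choice by
$$\exp\big(-T(\mathrm{CH}(\mu_k,\mu_{k'})-o(1))\big).$$
The bound tends to zero because $T\to\infty$. It is $o(1/n)$ if $r\le(1-\varepsilon)r_2$. The same argument applies to columns, and both claims follow.

### Part 3: polynomial time

Only the collision fit needs to be replaced. We use Grothendieck's inequality, in the spirit of Guédon and Vershynin (2016). For a real matrix $Z$, let $\|Z\|_*$ be the maximum of $\sum Z_{ii'}\langle e_i,f_{i'}\rangle$ over vectors of norm at most one. The inequality states that $\|Z\|_*$ is at most twice the same maximum over signs.

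Assume $C_1^*$ and put
$$A_{ii'}=\frac r{\eta^2d^2}\sum_{j,j'}Y((i,j),(i',j')).$$
Let $A^0$ be the same expression with $Q$ in place of $Y$. It is a Gram matrix, constant on pairs of row classes. Its values converge to $\lim r\langle\tau_k,\tau_{k'}\rangle$, a $g\times g$ matrix with distinct rows. By (6), whp $\|A-A^0\|_*\le2\eta n^2$.

Semidefinite programming finds in polynomial time a matrix $Z\succeq0$ with diagonal at most $\eta^{-1/2}$ and $\|A-Z\|_*\le3\eta n^2$, since $A^0$ satisfies these bounds with room to spare. Both $Z$ and $A^0$ are Gram matrices of vectors of squared norm at most $\eta^{-1/2}$. Therefore
$$\|Z-A^0\|_F^2=\langle Z-A^0,Z\rangle-\langle Z-A^0,A^0\rangle\le10\eta^{1/2}n^2 .$$

Use the root mean square distance between rows, and put $\zeta=\eta^{1/8}$. Call a row of $Z$ *good* if it lies within $\zeta$ of the corresponding row of $A^0$. All but $10\zeta^2n$ rows are good, and the $g$ distinct rows of $A^0$ are at mutual distances bounded below.

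Now proceed greedily. As long as some row of $Z$ has at least $\zeta n$ unassigned rows within distance $2\zeta$, form a class from all unassigned rows within $4\zeta$ of it. Such a row has a good unassigned neighbour, so it is within $3\zeta$ of a row of $A^0$. The new class thus contains all the good rows of one new true class, and no other good row. The process stops after exactly $g$ classes. Assigning the remaining rows arbitrarily gives a consistent partition $\hat I_1,\dots,\hat I_g$.

For the columns, apply the same method to
$$A'_{jj'}=\frac r{\eta^2n^2}\sum_k\sum_{i,i'\in\hat I_k}Y((i,j),(i',j')).$$
The bound (6) is uniform over rectangles, so it covers the random sets $\hat I_k$. The version of $A'$ with $Q$ is a Gram matrix, constant on pairs of column classes, whose values tend to $\sum_k\pi_k^2\Omega_{(k,\ell),(k,\ell')}$. This limit has distinct rows because $J>0$. The pilot partitions are therefore consistent, and the rest of part 2 is unchanged. ∎

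## D Proof of Theorem 3

**Part 1.** Write $y_u=(h_u,\xi_u)$. Expanding the product and averaging over the signs gives
$$\frac{dP_1}{dP_0}=E_{s,\mathbf z,\mathbf w}\prod_{u=(i,j)}(1+\kappa\xi_us_{h_u}z_iw_j)=\sum_SR_S,\qquad R_S=\kappa^{|S|}\,\mathbf 1_{S\text{ even}}\prod_{u\in S}\xi_u .$$
Here a set $S$ of cells is *even* if each row, each column and each value of $h$ occurs in it an even number of times.

Under $P_0$ the $R_S$ are orthogonal, and those with $|S|>D$ are orthogonal to every statistic of degree at most $D$. Hence
$$(E_1f-E_0f)^2\le\operatorname{Var}_0f\sum_{0<|S|\le D}E_0R_S^2 .$$

Count ordered lists of cells by pairing equal rows and pairing equal columns. The number of sets of size $2t$ that are even in rows and columns is then at most
$$((2t-1)!!)^2(nd)^t/(2t)!\le(nd)^t .$$
Each is even in $h$ with probability at most $(2t-1)!!\,(2/r)^t\le(2t/r)^t$. As $2tq\le Dq\le1/2$, the sum is at most
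$$\sum_{1\le t\le D/2}(2tq)^t\le\sum_{t\ge1}2tq\,2^{1-t}=8q .$$

**Part 2.** Let
$$f=\sum_{i<i',\,j<j'}\xi_{ij}\,\xi_{i'j'}\,\xi_{ij'}\,\xi_{i'j}\;\mathbf 1\{h_{ij}=h_{i'j'},\ h_{ij'}=h_{i'j}\}.$$
Each term has mean zero under $P_0$. Under $P_1$ it has mean $\kappa^4(2/r)^2$, conditionally on any $(s,\mathbf z,\mathbf w)$. Thus $E_1f\asymp q^2$.

Under either law, with the same conditioning, terms on disjoint cells are independent, and each term has variance at most $(2/r)^2$. There are $O((nd)^3)$ pairs of distinct overlapping terms. Each such pair imposes four independent equalities on the $h_u$, so its covariance is $O(r^{-4})$. Both variances of $f$ are therefore $O(q^2+q^4/(nd))=o(q^4)$. Chebyshev's inequality concludes. ∎

## E Proofs for the ICL criterion

**Proof of Theorem 4.** Represent each $\alpha_B$ as a normalised vector of independent Gamma$(b)$ variables. Then $r\max\alpha_B^h=O_P(\log r)$, and $r\langle\alpha_B,\alpha_{B'}\rangle\to1+\mathbf 1_{B=B'}/b$ in probability. Thus (F) holds along deterministic sets of values of $\boldsymbol\alpha$ whose prior probability tends to one.

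Theorem 2 holds along every sequence taken from these sets. It therefore holds after averaging over $\boldsymbol\alpha$, and then over $(\boldsymbol\pi,\boldsymbol\rho)$ by dominated convergence. The prior is invariant under renaming of the levels, so symmetrising a procedure does not change its success probability. This proves the second assertion.

For the first assertion, draw $(g,m)$ uniformly from $\{1,\dots,G\}^2$. This suffices, since each order has probability $G^{-2}$. The posterior of $(g,m,\mathbf z,\mathbf w)$ is then proportional to $e^{\mathrm{ICL}}$.

Draw a second copy of all the unknowns from their posterior given $\mathbf y$, and mark it by primes. Each copy has the same joint law with $\mathbf y$. Run Algorithm 2 once on $\mathbf y$. It is consistent for both copies, so whp their orders agree, and their proportions agree up to relabelling and $o_P(1)$. By continuity of (3), $r_2'/r_2\to1$ in probability, except at order $(1,1)$, where both are infinite.

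On the event $r\le(1-\varepsilon)r_2$, we thus have $r\le(1-\varepsilon/2)r_2'$, apart from an event of vanishing probability. The algorithm is then exact for both copies, again apart from such an event. Hence the two copies have the same order and the same partitions.

Consequently, on this event, the posterior mass of the relabellings of the truth tends to one in probability. There are at most $(G!)^2$ of them, and they have equal masses. Once their total mass exceeds $(G!)^2/(1+(G!)^2)$, they are the only maximisers of ICL. ∎

**Proof of Proposition 1.** All estimates below are uniform over candidate labellings of order at most $(G,G)$. The label terms in (2) are $O(N)=o(M)$. After removing the constant $-nd\log r$, the remaining terms are
$$\sum_{B,h}\sum_{t<N_B^h}\log(1+t/b)-\sum_B\sum_{t<|B|}\log\big(1+t/(rb)\big).$$

The first sum is $\log(1+1/b)$ times the number of unordered collisions within candidate blocks, up to a constant times the number of triples of cells of equal level. The expected number of such triples is $O(MKq)=o(M)$. The second sum is $\sum_B|B|^2/(2rb)+o(M)$.

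Lemma 1, with $\eta=1$, $V=M$ and $L$ constant, replaces the collision counts by their means at a cost $o_P(M)$. It follows that
$$\mathrm{ICL}-\mathrm{ICL}(1,1)=-\frac{\log(1+1/b)}{2r}\sum_{u,v}\big(\Omega_{B(u),B(v)}-\gamma_b\big)+o_P(M),$$
where the sum is over ordered pairs of cells in different candidate blocks, and $B(u)$ is the true block of $u$. Every summand is bounded below by a positive constant. A maximiser therefore separates only $o_P((nd)^2)$ pairs, so its largest block contains all but $o_P(nd)$ cells. ∎

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In *Proceedings of FOCS*.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *Proceedings of COLT*.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

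Brault, V., Keribin, C., and Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. *Electronic Journal of Statistics*, 14:1234–1268.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. In *Proceedings of FOCS*. arXiv:1601.05557.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13:99–124.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. In *Proceedings of COLT*.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

Keribin, C., Brault, V., Celeux, G., and Govaert, G. (2013). Estimation and selection for the latent block model on categorical data. Research Report RR-8264, Inria.

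Kumar, G., Pote, Y., and Scarlett, J. (2025). A distribution testing approach to clustering distributions. arXiv:2512.08376.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Levi, R., Ron, D., and Rubinfeld, R. (2013). Testing properties of collections of distributions. *Theory of Computing*, 9:295–347.

Mariadassou, M. and Matias, C. (2015). Convergence of the groups posterior distribution in latent or stochastic block models. *Bernoulli*, 21:537–573.

Ndaoud, M., Sigalla, S., and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Transactions on Information Theory*, 68. arXiv:1911.07987.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755.

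Wyse, J., Friel, N., and Latouche, P. (2017). Inferring structure in bipartite networks using the latent blockmodel and exact ICL. *Network Science*, 5:45–69.

Xu, M., Jog, V., and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. *The Annals of Statistics*, 48:183–204.

Yun, S.-Y. and Proutière, A. (2016). Optimal cluster recovery in the labeled stochastic block model. In *Advances in Neural Information Processing Systems*. arXiv:1510.05956.
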